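\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sampled Softmax with Matching Upper and Lower Bounds on the Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled softmax estimates the gradient of the cross entropy loss from $m$ randomly drawn negative classes, and the estimate is biased. Rawat, Chen, Yu, Suresh and Kumar (2019) studied this bias for a general sampling distribution as $m\to\infty$. Their bounds, like later bounds based on the $\chi^2$ divergence, can overestimate it by a factor exponential in $m$. We determine the worst-case bias over bounded logit gradients, up to absolute constants, for all logits, all sampling distributions and all $m\ge1$. It is the sum of two closed-form terms, and neither can be dropped. We then ask how many features a kernel-based sampler needs for normalized embeddings in $\R^d$ at inverse temperature $\tau$. The guarantee for Random Fourier Softmax requires about $de^{4\tau}$ features. If the features may depend on the class embeddings, we show that $de^{5\tau/4+O(\sqrt\tau)}$ of them give bias $O(1/m)$. With $D\le e^{\tau/2}$ features in high dimension, the minimax bias is $\min\{1,e^\tau/(mD)\}$ up to a factor $de^{O(\sqrt\tau)}$.
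\end{abstract}

\section{Introduction}

Consider a classifier with $n$ classes. It maps an input to an embedding $\bh\in\R^d$ and compares this vector with class embeddings $\bc_1,\dots,\bc_n\in\R^d$. At inverse temperature $\tau$, its logits and its \emph{softmax distribution} are
\begin{equation}\label{eq:softmax}
o_i=\tau\ip{\bh}{\bc_i},\qquad p_i=e^{o_i}/Z,\qquad Z=\sum_{j=1}^n e^{o_j}.
\end{equation}
If the correct class is $t$, the loss is $\Lc=-\log p_t$. Its gradient in the model parameters is
\[
\nabla\Lc=-\nabla o_t+\sum_{i=1}^n p_i\nabla o_i .
\]
Every class appears in this sum, which is the main cost of training with a large vocabulary or catalogue.

\subsection{Sampled softmax}

Let $q$ be a strictly positive distribution on the negative classes $\Nt=[n]\setminus\{t\}$. Sampled softmax \cite{BS08} draws $s_1,\dots,s_m$ independently from $q$ and uses the estimate
\begin{equation}\label{eq:estimate}
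\nabla\Lc'=-\nabla o_t+
\frac{e^{o_t}\nabla o_t+\sum_{j=1}^m\frac{e^{o_{s_j}}}{mq_{s_j}}\nabla o_{s_j}}
{e^{o_t}+\sum_{j=1}^m\frac{e^{o_{s_j}}}{mq_{s_j}}}.
\end{equation}
Blanc and Rendle \cite{BR17} show that unbiasedness forces $q\propto p$. Rawat et al.\ \cite[Theorem 1]{RCY19} quantify the bias for other choices of $q$. Their bounds consist of terms of order $1/m$ and of $o(1/m)$ remainders whose dependence on $p$ and $q$ is not tracked. Chen et al.\ \cite{CZH25} later bound the bias through a R\'enyi divergence of order two. Pu et al.\ \cite{PLC26} expand the bias of the loss in terms of the $\chi^2$ divergence.

Without the target class, the fraction in \eqref{eq:estimate} is a self-normalized importance sampling estimate. Its worst-case bias is twice the total variation error of sampling importance resampling (SIR). Here Agapiou et al.\ \cite{APSS17} prove the bound $12(1+\chi^2(p\|q))/m$, and Deligiannidis et al.\ \cite{DJKW24} identify the limit of $m$ times the bias under moment conditions. Chatterjee and Diaconis \cite{CD18} locate the necessary sample size on a logarithmic scale. Recently, Shin et al.\ \cite{SPJ26} and Kurennoy et al.\ \cite{KYR26} have shown that other selection rules dominate SIR. The latter paper also finds the error of SIR in two limits, namely $q\to p$ and diverging fluctuations of $\log(p/q)$. These results are upper bounds, comparisons or limit theorems. We know of no earlier closed form that gives the order of the bias for every triple $(p,q,m)$, with or without a target class.

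\subsection{Our contributions}

\noindent\textbf{Bias.} Theorem~\ref{thm:bias} in Section~\ref{sec:bias} gives such a closed form, under the same assumptions as \cite[Theorem 1]{RCY19}. It has no remainder and is accurate up to absolute constants on each instance. Hence no bound that holds for all bounded logit gradients can improve on it by more than a constant factor.

\medskip
\noindent\textbf{Sampling distribution.} In Section~\ref{sec:features} we show that every set of normalized class embeddings admits a nonnegative kernel-based sampler that trades features against samples. For $D\le e^{\tau/2}$ features, the resulting bias has the optimal exponent. To keep the ratio of softmax probability to sampling probability bounded, about $de^{5\tau/4}$ features suffice, against $de^{4\tau}$ in \cite[Theorem 2]{RCY19}. This is an existence result for features adapted to the class embeddings. Section~\ref{sec:discussion} explains what it leaves open.

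\section{The order of the gradient bias}\label{sec:bias}

Let $\bar p_i$ be the expected coefficient of $\nabla o_i$ in the fraction in \eqref{eq:estimate}. Then $\bar p$ is a distribution on $[n]$, and
\[
\E[\nabla\Lc']-\nabla\Lc=\sum_{i=1}^n(\bar p_i-p_i)\nabla o_i .
\]
As in \cite{RCY19}, suppose that $\|\nabla o_i\|_\infty\le M$ for all $i$. Each coordinate of the bias then lies in $[-MB_m,MB_m]$, where
\[
B_m\triangleq\|\bar p-p\|_1,
\]
and suitable logit gradients attain both endpoints. So $B_m$ is the quantity to determine.

We use the notation
\[
a=p_t,\qquad \mu=1-a,\qquad x_i=p_i/q_i\quad(i\in\Nt).
\]
Let $X,X'$ be independent copies of $x_s$ for $s\sim q$, so that $\E X=\mu$. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$, and $\asymp$ for equality up to absolute constant factors. Let $\xi$ be any median of the weights under the softmax distribution on the negatives:
\begin{equation}\label{eq:median}
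\E[X;X\le\xi]\ge\mu/2,\qquad \E[X;X\ge\xi]\ge\mu/2 .
\end{equation}

\begin{theorem}\label{thm:bias}
Define
\begin{equation}\label{eq:terms}
\Psi_m\triangleq m\,\E\left[\frac{a(X-X')^2+XX'|X-X'|/\mu}{(m+X)(m+X')}\right],
\qquad
\Lambda_m\triangleq\mathbf 1\{a<\tfrac12\}\cdot\Pr[X<\xi/2]^m .
\end{equation}
For all logits, all $q$ and all $m\ge1$ we have $B_m\asymp\Psi_m+\Lambda_m$. Explicitly,
\begin{equation}\label{eq:main}
\max\left\{\frac{\Psi_m}{2},\frac{\Lambda_m}{3456}\right\}\le B_m\le272\,\Psi_m+2\Lambda_m .
\end{equation}
Moreover, $B_m\le\Psi_m/a^2$. The bounds \eqref{eq:main} also hold when there is no target class ($a=0$).
\end{theorem}

We prove the theorem in Appendix~\ref{app:bias}, without optimizing the constants. It separates three sources of bias. The first part of $\Psi_m$ reflects the excess probability given to the target. The second part reflects probability that moves from negatives of large weight to negatives of small weight. The term $\Lambda_m$ is the probability that the sample misses every class whose weight is at least half the median. Two special cases show what the formula adds to earlier bounds.

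\medskip
\noindent\textbf{A distribution that wastes half its samples.} Take two negatives with $q=(\frac12,\frac12)$, and let $p_t=p_1=\eta$ and $p_2=1-2\eta$ with $\eta\le1/8$. Then $\xi=x_2$, $\Psi_m\asymp\eta/m$ and $\Lambda_m=2^{-m}$, so
\[
B_m\asymp\eta/m+2^{-m}.
\]
For $\eta\le2^{-m}$ the bias is of order $2^{-m}$, whereas the leading terms in \cite{RCY19} and $\chi^2/m$ are of order $1/m$. Letting $\eta\to0$ with $m$ fixed shows that $\Lambda_m$ is needed, although no term of an expansion in $1/m$ corresponds to it. Letting $m\to\infty$ shows that $\Psi_m$ is needed.

\medskip
\noindent\textbf{An accurate distribution.} Suppose that $|x_i/\mu-1|\le1/4$ for all $i$, which is the regime that Random Fourier Softmax aims for. Then $\Lambda_m=0$ and the numerator in $\Psi_m$ is $\asymp\mu|X-X'|$. Since $\E|X-X'|\asymp\E|X-\mu|$, we get for every $m$
\[
B_m\asymp\frac{(1-p_t)^2}{m}\sum_{i\in\Nt}\Big|q_i-\frac{p_i}{1-p_t}\Big| .
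\]
The bias thus depends on the average error of $q$, and it vanishes quadratically as $p_t\to1$.

\medskip
The first case suggests that a sampler need not approximate $p$ from both sides. The following simpler bound, also proved in Appendix~\ref{app:bias}, confirms that it only has to avoid undersampling.

\begin{proposition}\label{prop:onesided}
We have $B_m\le2\,\E\big[X(X-\mu)_+/(m+X-\mu)\big]$. In particular, suppose that a distribution $\hat q$ on $[n]$ satisfies $p_i\le L\hat q_i$ for all $i$, and let $q$ be $\hat q$ conditioned on $\Nt$. Then $B_m\le2(L-1)/m$.
\end{proposition}

\begin{remark}
The two sides of \cite[Theorem 1]{RCY19} bound the signed bias, so neither is a lower bound on its size. The leading term of their lower side is $-M\,\E[X|X-\mu|]/m$. Its derivation applies Jensen's inequality to terms of either sign, and the constant needs a correction. Indeed, expanding \eqref{eq:r} below gives $mB_m\to a\sigma^2+\E[X|X-\mu-\sigma^2|]$, where $\sigma^2=\operatorname{Var}X$. If $X$ is uniform on $\{\eta,\frac12-\eta\}$ and $\eta\to0$, this limit tends to $3/32$, while $\E[X|X-\mu|]\to1/16$. By Proposition~\ref{prop:onesided}, twice their term bounds the bias in both directions for every $m$.
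\end{remark}

\section{Kernel-based sampling with adapted features}\label{sec:features}

Proposition~\ref{prop:onesided} tells us to look for a sampler that dominates the softmax distribution of every input. In this section all embeddings are unit vectors, and $p_i(\bh)$ denotes the probability in \eqref{eq:softmax}.

\subsection{Kernel-based samplers and RF-softmax}

A \emph{kernel-based sampler of dimension $D$} consists of a map $\phi:S^{d-1}\to\R^D$ and vectors $\psi_1,\dots,\psi_n\in\R^D$ such that all products $\ip{\phi(\bh)}{\psi_i}$ are positive. It draws negatives from
\[
\hat q_i(\bh)=\frac{\ip{\phi(\bh)}{\psi_i}}{\sum_j\ip{\phi(\bh)}{\psi_j}},
\]
conditioned on $\Nt$. Given $\phi(\bh)$, the tree of \cite{BR17} produces a sample in time $O(D\log n)$. We call the sampler \emph{nonnegative} if all coordinates of $\phi$ and of the $\psi_i$ are nonnegative.

Random Fourier Softmax (RF-softmax) uses random Fourier features on both sides. By \cite[Theorem 2]{RCY19}, it has relative error $O(\gamma)$ once $D/\log^2D$ is of order $d\gamma^{-2}e^{4\tau}$. The positive features of Choromanski et al.\ \cite{CLD21} have worst-case relative variance of order $e^{4\tau}$ as well. At the other extreme, $D=1$ gives a distribution that ignores the input. Work on attention coresets exploits the fact that a single distribution can dominate all softmax distributions within a factor of about $e^\tau$, through centering \cite{LAK26} or total sensitivity \cite{CFI26}. Lemma~\ref{lem:static} is a version of this fact. Our concern is what additional features can achieve.

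\subsection{The construction}

Fix $\beta\in(0,\tau]$. Draw $i\sim p(\bh)$ and observe
\begin{equation}\label{eq:channel}
\by=\sqrt\beta\,(\bh+\bc_i)+\bg,\qquad \bg\sim N(0,\mathbf I).
\end{equation}
Given $\bh$ and $\by$, class $i$ has probability proportional to $e^{\sqrt\beta\ip{\by}{\bc_i}}e^{(\tau-\beta)\ip{\bh}{\bc_i}}$. The observation therefore lowers the inverse temperature to $\tau-\beta$. One distribution, which depends only on $\by$, dominates what remains within a factor $e^{\tau-\beta}$. Each sampled $\by$ supplies one feature.

This Gaussian decoupling is the Hubbard--Stratonovich transform. It underlies positive random features \cite{CLD21} and stochastic localization \cite{Eld20,EM22}. Turning an auxiliary variable into a finite mixture by sampling goes back to Wyner \cite{Wyn75}. Two further steps produce our exponent. First, we choose the law of $\by$ by a minimax argument over pairs $(\bh,i)$. Second, when the useful values of $\by$ are too rare, we merge many of them into one feature. An inequality for unit vectors (Lemma~\ref{lem:geometry}) bounds the cost of merging.

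\subsection{Analysis and discussion}\label{sec:discussion}

The construction gives the following guarantee, which we prove in Appendix~\ref{app:features}. Below, $C$ and $c$ denote positive absolute constants.

\begin{theorem}\label{thm:features}
Let $\tau\ge1$, $\beta\in(0,\tau]$ and $\gamma\in(0,1]$. For any unit vectors $\bc_1,\dots,\bc_n\in\R^d$, there is a nonnegative kernel-based sampler of dimension
\begin{equation}\label{eq:dimension}
D\le C\,d\,\tau^5\gamma^{-8}\exp\left(\beta+\frac{(2\beta-\tau)_+^2}{4\beta}+\sqrt{8\beta\log(40/\gamma)}\right)
\end{equation}
such that $p_i(\bh)\le(1+\gamma)e^{\tau-\beta}\,\hat q_i(\bh)$ for all $i\in[n]$ and all unit vectors $\bh$.
\end{theorem}

\begin{remark}
Take $\beta=\tau$ and fix $\gamma$. Then $de^{5\tau/4+O(\sqrt\tau)}$ features give $p_i\le(1+\gamma)\hat q_i$. Hence $B_m\le2\gamma/m$ for every input, every target and every $m$.
\end{remark}

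For $\beta\le\tau/2$ the middle term in the exponent vanishes, and the lower bound of Theorem~\ref{thm:bias} shows that the resulting exponent is optimal. To state this, define the minimax bias
\[
B^*(\tau,d,m,D)\triangleq\sup_{n,\ \bc_1,\dots,\bc_n}\ \inf_{\phi,\psi}\ \sup_{\bh,\,t}\ B_m ,
\]
where the infimum is over all kernel-based samplers of dimension $D$, nonnegative or not.

\begin{cor}\label{cor:minimax}
Let $\tau\ge7$ and $d\ge8\tau^3$. For all $m\ge1$ and $1\le D\le e^{\tau/2}$,
\[
c\,\min\Big\{1,\frac{e^\tau}{mD}\Big\}\le B^*(\tau,d,m,D)\le d\,e^{C\sqrt\tau}\min\Big\{1,\frac{e^\tau}{mD}\Big\}.
\]
Furthermore, there are class embeddings for which every sampler, of any dimension $D$, has $\sup_{\bh,i}p_i(\bh)/\hat q_i(\bh)\ge e^\tau/(8D)$.
\end{cor}

The proof is in Appendix~\ref{app:minimax}. When also $d=e^{o(\tau)}$, the two bounds agree up to a factor $e^{o(\tau)}$, and to this accuracy only the product $mD$ matters. For instance, a small constant bias is attainable with $m$ and $D$ both equal to $e^{\tau/2+o(\tau)}$, and no smaller common exponent works.

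Theorem~\ref{thm:features} does not supersede RF-softmax in every respect. Its bound is one-sided, and its dependence on $\gamma$ is worse. Its features depend on the class embeddings, and we give no efficient algorithm to construct, evaluate or update them. Finally, for a bounded ratio $p_i/\hat q_i$ we only place the optimal exponent between $1$ and $5/4$.

\appendix

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Put $X_j=x_{s_j}$ and
\[
T=ma+\sum_{j=1}^{m-1}X_j,\qquad W=T+X_m=\sum_{j=1}^m(a+X_j).
\]
We take $X=X_m$ and let $X'$ be independent of all the samples. The fraction in \eqref{eq:estimate} equals $(ma\nabla o_t+\sum_jX_j\nabla o_{s_j})/W$. Conditioning on one sample, as is standard and as in \cite{RCY19}, gives
\begin{equation}\label{eq:r}
\bar p_t=a\,\E r(X),\qquad \bar p_i=p_i\,r(x_i)\quad(i\in\Nt),\qquad\text{where } r(x)\triangleq\E\frac{m}{T+x}.
\end{equation}
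For $z\ge0$ define
\[
k(x,x')=|x-x'|\Big(a|x-x'|+\frac{xx'}{\mu}\Big),\qquad
G(z)=m\,\E\frac{k(X,X')}{(z+X)(z+X')},
\]
so that $\Psi_m=G(m)$. By exchangeability, every bounded symmetric function $Y$ of $X_1,\dots,X_m$ satisfies
\begin{equation}\label{eq:exchange}
\E\Big[\frac{m(a+X)}{W}\,Y\Big]=\E Y .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Lemma~\ref{lem:two} gives $\frac12\E G(T)\le B_m\le\E G(T)$. The function $G$ is convex and nonincreasing, and $\E T=m-\mu\le m$. Jensen's inequality therefore yields $B_m\ge\Psi_m/2$.

Since $T\ge ma$, we have $T+x\ge a(m+x)$ for all $x>0$. Hence $B_m\le\Psi_m/a^2$ if $a>0$. This proves \eqref{eq:main} when $a\ge1/2$.

Now let $0\le a<1/2$. The upper bound in \eqref{eq:main} follows from Lemma~\ref{lem:upper}. By Lemma~\ref{lem:miss},
\[
\Lambda_m\le16\,\E G(T)+1712\,\Psi_m\le32B_m+3424B_m=3456B_m. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
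We have $\bar p_t\ge p_t$ and $\frac12\E G(T)\le B_m\le\E G(T)$.
\end{lemma}

\begin{proof}
Let $\Delta=\bar p_t-a$. By \eqref{eq:r}, $\Delta=a(\E r(X)-1)$. Since $\bar p$ sums to one, also $\Delta=\mu-\E[Xr(X)]$. Combining these two expressions with weights $\mu$ and $a$ gives
\[
\Delta=a\big(\mu\,\E r(X)-\E[Xr(X)]\big)=\frac a2\,\E\big[|X-X'|\,|r(X)-r(X')|\big]\ge0,
\]
where we used that $r$ is decreasing. Let $\Gamma=\E[XX'|r(X)-r(X')|]/\mu$. From
\[
|r(x)-r(x')|=m|x-x'|\,\E\frac1{(T+x)(T+x')}
\]
we obtain $\E G(T)=2\Delta+\Gamma$.

Next, $B_m=\Delta+\E[X|r(X)-1|]$. The inequality $|r(X)-r(X')|\le|r(X)-1|+|r(X')-1|$ shows that $\E[X|r(X)-1|]\ge\Gamma/2$. For the other direction, set $\tilde r=\E[X'r(X')]/\mu=1-\Delta/\mu$. Then
\[
\E[X|r(X)-1|]\le\E[X|r(X)-\tilde r|]+\Delta\le\Gamma+\Delta .
\]
Thus $\Delta+\Gamma/2\le B_m\le2\Delta+\Gamma$.
\end{proof}

\begin{lemma}\label{lem:upper}
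If $a<1/2$, then $\E G(T)\le272\,\Psi_m+2\Lambda_m$.
\end{lemma}

\begin{proof}
We split $\E G(T)=m\,\E[k(X,X')/((T+X)(T+X'))]$ according to the event
\[
A=\{T+\min(X,X')\ge\xi/2\}.
\]
Let $\tilde T=\max(T,\xi/2)$. On $A$, both $T+X$ and $T+X'$ are at least $\tilde T$. So $(m+X)/(T+X)\le1+m/\tilde T$, and likewise for $X'$. Since $\tilde T$ is independent of $(X,X')$, the event $A$ contributes at most $\Psi_m\,\E(1+m/\tilde T)^2$.

Let $S=\sum_{j<m}\min(X_j/\xi,1)$. By \eqref{eq:median}, $\E\min(X/\xi,1)\ge\mu/(2\xi)\ge1/(4\xi)$. Also $\xi S\le\tilde T$ and $\xi\le2\tilde T$, so $\xi^2(S+1)(S+2)\le15\tilde T^2$. Lemma~\ref{lem:negative} now gives
\[
\E\frac{m^2}{\tilde T^2}\le\frac{15m^2}{\xi^2}\cdot\frac{(4\xi)^2}{m(m+1)}\le240 .
\]
By Minkowski's inequality, $\E(1+m/\tilde T)^2\le(1+\sqrt{240})^2<272$.

By symmetry, the complement of $A$ contributes at most twice its part with $X\le X'$. On that part we have $W=T+X<\xi/2$, $\ k(X,X')\le X'^2(a+X)/\mu$ and $T+X'\ge X'$. Using $\E X'=\mu$ and \eqref{eq:exchange}, the contribution is at most
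\[
2\,\E\Big[\frac{m(a+X)}{W}\cdot\frac{X'}{\mu};\,W<\xi/2\Big]=2\Pr[W<\xi/2]\le2\Lambda_m. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:miss}
If $a<1/2$, then $\Lambda_m\le16\,\E G(T)+1712\,\Psi_m$.
\end{lemma}

\begin{proof}
Let $\lambda=\Pr[X<\xi/2]$. We may assume $\lambda>0$, and $\lambda<1$ by \eqref{eq:median}. Set
\[
\zeta=\max\Big\{\xi,\frac{\mu}{4(1-\lambda)}\Big\},\qquad u=\frac m\zeta\,\E[a+X\mid X<\xi/2].
\]
We claim that $\E[X;X\ge\zeta]\ge\mu/4\ge1/8$. If $\zeta=\xi$, this follows from \eqref{eq:median}. Otherwise it follows from \eqref{eq:median} and $\E[X;\xi\le X<\zeta]\le\zeta(1-\lambda)=\mu/4$.

If $x<\xi/2$ and $x'\ge\zeta$, then $x'-x\ge x'/2$, and so $k(x,x')\ge x'^2(a+x)/4$. Keeping only these pairs and their transposes, we get for all $z\ge0$
\begin{equation}\label{eq:Glower}
G(z)\ge\frac m2\,\E\Big[\frac{a+X}{z+X};X<\frac\xi2\Big]\,\E\Big[\frac{X'^2}{z+X'};X'\ge\zeta\Big]
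\ge\frac{1}{16}\cdot\frac{\zeta}{z+\zeta}\,\E\Big[\frac{m(a+X)}{z+X};X<\frac\xi2\Big].
\end{equation}
Taking $z=m$ and using $m+X\le m+\zeta$ gives
\begin{equation}\label{eq:first}
\Psi_m\ge\frac{\lambda u}{16(1+m/\zeta)^2}.
\end{equation}
Now take $z=T$ in \eqref{eq:Glower}, average over $T$, and restrict to the event $F=\{X_j<\xi/2\text{ for all }j\le m\}$. We have $\Pr[F]=\lambda^m$ and $\E[W\mid F]=u\zeta$. Using $T\le W$, then \eqref{eq:exchange}, and then Jensen's inequality,
\begin{equation}\label{eq:second}
\E G(T)\ge\frac1{16}\E\Big[\frac{\zeta}{W+\zeta};F\Big]\ge\frac{\lambda^m}{16(1+u)}.
\end{equation}
Combining \eqref{eq:first} and \eqref{eq:second},
\[
\lambda^m\le\frac{\lambda^m}{1+u}+\lambda^mu\le16\,\E G(T)+16\,\lambda^{m-1}(1+m/\zeta)^2\,\Psi_m .
\]
Finally, let $v=(m-1)(1-\lambda)$. Then $\lambda^{m-1}\le e^{-v}$ and $m/\zeta\le8m(1-\lambda)\le8+8v$. The lemma follows from $e^{-v}(9+8v)^2\le256e^{-7/8}<107$.
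\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
Since $\bar p_t\ge p_t$, we have $B_m=2\sum_i(p_i-\bar p_i)_+=2\,\E[X(1-r(X))_+]$. Jensen's inequality gives $r(x)\ge m/(m+x-\mu)$, which proves the first claim. For the second, $x_i\le L(1-\hat q_t)\le L-a$, and hence $x_i-\mu\le L-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:features}}\label{app:features}

We first treat a finite set $\Hc$ of unit inputs. We also allow weights $w_i>0$ on the classes, so that $p_i(\bh)\propto w_ie^{\tau\ip{\bh}{\bc_i}}$. Throughout this appendix,
\begin{gather*}
\delta=\frac\gamma{40},\qquad L=e^{\tau-\beta},\qquad
\kappa=\max_{0\le\rho\le1}\big(\tau\rho+\beta(1-\rho^2)\big)=\tau+\frac{(2\beta-\tau)_+^2}{4\beta},\\
K=\frac{e^4(1+\beta)^2}{\delta^3}\,e^{\kappa+\sqrt{8\beta\log(1/\delta)}},\qquad
J=\Big\lceil\log_2\frac{e^{16\tau}}\delta\Big\rceil,\qquad
V=\frac{4JK}{\delta L},\qquad U=\frac{4JV}\delta .
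\end{gather*}
Note that $V\ge1$ and $LV^2/K=U$.

A \emph{feature} is a pair $(\alpha,b)$, where $\alpha:\Hc\to[0,U]$ and $b$ is a distribution on $[n]$. A random feature is \emph{admissible} if $\E\alpha(\bh)\le1$ for all $\bh\in\Hc$. Its \emph{score} at $(\bh,i)$ is
\[
\E\min\big\{U,\ L\alpha(\bh)b_i/p_i(\bh)\big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:features}]
\textbf{One random feature.} A mixture of admissible random features is admissible, so their score vectors form a convex subset of $\R^{\Hc\times[n]}$. Suppose that none of these vectors has all coordinates at least $1-10\delta$. A separating hyperplane then gives a distribution $\omega$ on $\Hc\times[n]$ under which every score vector has average at most $1-10\delta$. This contradicts Lemma~\ref{lem:score}. So some admissible random feature has score at least $1-10\delta$ at every pair.

\medskip
\noindent\textbf{Sampling.} Draw $D=\lceil3U\delta^{-2}\log(4n|\Hc|)\rceil$ independent copies $(\alpha^j,b^j)$ of this feature. By Lemma~\ref{lem:chernoff} and $1-10\delta\ge3/4$, each of the inequalities
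\[
\frac1D\sum_j\alpha^j(\bh)\le1+\delta,\qquad
\frac1D\sum_j\min\Big\{U,\frac{L\alpha^j(\bh)b^j_i}{p_i(\bh)}\Big\}\ge1-11\delta
\]
fails with probability at most $1/(4n|\Hc|)$. Fix an outcome for which they hold at all $\bh$ and $i$. Set $\phi(\bh)=(\alpha^j(\bh))_{j\le D}$ and $\psi_i=(b^j_i)_{j\le D}$. Each $b^j$ sums to one, so
\[
\hat q_i(\bh)=\frac{\sum_j\alpha^j(\bh)b_i^j}{\sum_j\alpha^j(\bh)}\ge\frac{1-11\delta}{1+\delta}\cdot\frac{p_i(\bh)}{L}.
\]

\medskip
\noindent\textbf{All inputs.} Let $\Hc$ be a $(\delta/\tau)$-net of the sphere with at most $(3\tau/\delta)^d$ points. Round the input and all class embeddings to $\Hc$. Each logit changes by at most $2\delta$, so each probability changes by a factor of at most $e^{4\delta}$. Merge the classes that round to the same point into one class, weighted by their number. Apply the construction above, and divide the vector $\psi$ of each merged class equally among its members. For the original classes and every unit $\bh$, this gives
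\[
p_i(\bh)\le\frac{e^{4\delta}(1+\delta)}{1-11\delta}\,L\hat q_i(\bh)\le e^{21\delta}L\hat q_i(\bh)\le(1+\gamma)L\hat q_i(\bh).
\]
There are at most $|\Hc|$ merged classes, so $D=O\big(d\log(\tau/\delta)\,J^2\delta^{-4}K/L\big)$. Since $J^2\log(\tau/\delta)=O(\tau^3/\delta)$, we obtain \eqref{eq:dimension}.
\end{proof}

\begin{lemma}\label{lem:static}
For any weights $w_i>0$ and any $\sigma\ge0$, there are $\bz\in\R^d$ and a distribution $b$ on $[n]$, depending continuously on $w$, such that for all unit $\bh$ and all $i$,
\[
\frac{w_ie^{\sigma\ip{\bh}{\bc_i}}}{\sum_jw_je^{\sigma\ip{\bh}{\bc_j}}}\le b_i\,e^{\sigma\ip{\bh+\bz}{\bc_i-\bz}}\le e^\sigma b_i .
\]
\end{lemma}

\begin{proof}
For $\sigma=0$ take $b\propto w$ and $\bz=0$. Otherwise let $\bz$ minimize the strongly convex function $\log\sum_jw_je^{-\sigma\ip{\bz}{\bc_j}}+\sigma\|\bz\|^2/2$, and let $b_i\propto w_ie^{-\sigma\ip{\bz}{\bc_i}}$. The minimizer is continuous in $w$ and satisfies $\bz=\sum_jb_j\bc_j$. The left side of the claim equals $b_ie^{\sigma\ip{\bh+\bz}{\bc_i}}/\sum_jb_je^{\sigma\ip{\bh+\bz}{\bc_j}}$. By Jensen's inequality, this denominator is at least $e^{\sigma\ip{\bh+\bz}{\bz}}$. Finally, $\ip{\bh+\bz}{\bc_i-\bz}\le\|\bh+\bc_i\|^2/4\le1$.
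\end{proof}

\begin{lemma}\label{lem:geometry}
Fix $\bz\in\R^d$. Let $\Pi_{\bv}$ be the orthogonal projection onto $\operatorname{span}(\bv,\bz)$, and let $\Pi_\bv^\perp=\mathbf I-\Pi_\bv$. For all unit vectors $\bh,\bc$,
\[
\tau\ip{\bh+\bz}{\bc-\bz}+\frac\beta2\big(\|\Pi_\bh^\perp\bc\|^2+\|\Pi_\bc^\perp\bh\|^2\big)\le\kappa .
\]
\end{lemma}

\begin{proof}
Write $\bh=\bh_0+\bh_1$ and $\bc=\bc_0+\bc_1$, with $\bh_0,\bc_0\in\operatorname{span}(\bz)$ and $\bh_1,\bc_1\perp\bz$. Let $v=(\|\bh_1\|^2+\|\bc_1\|^2)/2\in[0,1]$. Let $\rho$ be the absolute cosine of the angle between $\bh_1$ and $\bc_1$, with $\rho=0$ if either vanishes. Then
\[
\ip{\bh+\bz}{\bc-\bz}=\ip{\bh_0+\bz}{\bc_0-\bz}+\ip{\bh_1}{\bc_1}\le\tfrac14\|\bh_0+\bc_0\|^2+\rho v\le1-v+\rho v .
\]
Also $\|\Pi_\bh^\perp\bc\|^2=(1-\rho^2)\|\bc_1\|^2$ and $\|\Pi_\bc^\perp\bh\|^2=(1-\rho^2)\|\bh_1\|^2$. The left side of the claim is therefore at most $(1-v)\tau+v\big(\tau\rho+\beta(1-\rho^2)\big)\le\kappa$.
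\end{proof}

For the next two lemmas, fix any distribution $\omega$ on $\Hc\times[n]$, with marginals $\omega(\bh)$ and $\omega(i)$. It need not be related to $p$. Draw $(\bh,i)\sim\omega$, and then draw $\by$ as in \eqref{eq:channel}. Let $f(\by\mid\bh,i)$ be the density of $N(\sqrt\beta(\bh+\bc_i),\mathbf I)$, which is defined for every pair. Let $f(\by\mid\bh)$, $f(\by\mid i)$ and $f(\by)$ be the conditional and marginal densities in this experiment. Put
\[
R=\frac{f(\by\mid\bh,i)}{f(\by)},\qquad
A_\by(\bh)=\frac{f(\by\mid\bh)}{f(\by)},\qquad
P_\by(i)=\frac{\omega(i)f(\by\mid i)}{f(\by)} ,
\]
with $A_\by(\bh)=0$ if $\omega(\bh)=0$, and $P_\by(i)=0$ if $\omega(i)=0$. Thus $P_\by$ is the posterior distribution of the class.

\begin{lemma}\label{lem:typical}
With probability at least $1-7\delta$,
\begin{equation}\label{eq:typical}
R\le\frac{e^{16\tau}}{\delta},\qquad A_\by(\bh)\le\frac R\delta,\qquad
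\frac{A_\by(\bh)P_\by(i)}{p_i(\bh)}\ge\frac{R^2}{K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(\bh',i')\sim\omega$ be independent of $(\bh,i)$. By convexity of $x\mapsto1/x$,
\[
\E R\le\E\int\frac{f(\by\mid\bh,i)^2}{f(\by\mid\bh',i')}\,d\by=\E\,e^{\beta\|\bh+\bc_i-\bh'-\bc_{i'}\|^2}\le e^{16\tau}.
\]
Also $\E[A_\by(\bh)/R]=\E[f(\by\mid\bh)/f(\by\mid\bh,i)]=1$. By Markov's inequality, each of the first two claims fails with probability at most $\delta$.

The third claim is equivalent to
\begin{equation}\label{eq:product}
\frac{p_i(\bh)}{\omega(i)}\cdot\frac{f(\by\mid\bh,i)}{f(\by\mid\bh)}\cdot\frac{f(\by\mid\bh,i)}{f(\by\mid i)}\le K .
\end{equation}
Take $\bz$ and $b$ from Lemma~\ref{lem:static} with $\sigma=\tau$, and let $\varphi_\bv$ be the density of $N(0,\mathbf I+\beta\Pi_\bv)$. Each of the ratios
\[
b_i/\omega(i),\qquad \varphi_\bh(\by)/f(\by\mid\bh),\qquad \varphi_{\bc_i}(\by)/f(\by\mid i)
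\]
has mean at most one. So each exceeds $1/\delta$ with probability at most $\delta$. Given $(\bh,i)$, the variables $\ip{\bg}{\Pi_\bh^\perp\bc_i}$ and $\ip{\bg}{\Pi_{\bc_i}^\perp\bh}$ are centered Gaussians of variance at most one. So each exceeds $\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. Assume that none of these five events occurs.

The projection $\Pi=\Pi_\bh$ has rank at most two, so
\[
\log\frac{f(\by\mid\bh,i)}{\varphi_\bh(\by)}\le\log(1+\beta)+\frac{\|\Pi^\perp\by\|^2-\|\Pi^\perp\bg\|^2}{2}+\frac12\Big(\frac{\|\Pi\by\|^2}{1+\beta}-\|\Pi\bg\|^2\Big).
\]
The Cauchy--Schwarz inequality gives $\|\Pi\by\|^2\le(1+\beta)(\|\bh+\bc_i\|^2+\|\Pi\bg\|^2)$, so the last term is at most $2$. Since $\Pi^\perp\by=\sqrt\beta\,\Pi^\perp\bc_i+\Pi^\perp\bg$, we obtain
\[
\log\frac{f(\by\mid\bh,i)}{\varphi_\bh(\by)}\le\log(1+\beta)+2+\frac\beta2\|\Pi_\bh^\perp\bc_i\|^2+\sqrt{2\beta\log(1/\delta)} .
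\]
The same bound holds with $\bh$ and $\bc_i$ exchanged. Lemma~\ref{lem:static} gives $\log(p_i(\bh)/b_i)\le\tau\ip{\bh+\bz}{\bc_i-\bz}$. Adding these three bounds and applying Lemma~\ref{lem:geometry} shows that
\[
\frac{p_i(\bh)}{b_i}\cdot\frac{f(\by\mid\bh,i)}{\varphi_\bh(\by)}\cdot\frac{f(\by\mid\bh,i)}{\varphi_{\bc_i}(\by)}\le\delta^3K .
\]
Multiplying by the three ratios, each at most $1/\delta$, proves \eqref{eq:product}.
\end{proof}

\begin{lemma}\label{lem:score}
Some admissible random feature has $\omega$-average score at least $1-9\delta$.
\end{lemma}

\begin{proof}
\textbf{Case 1: $\Pr[R>V]\le8\delta$.} Let $f_p(\by\mid\bh)=\sum_jp_j(\bh)f(\by\mid\bh,j)$. Expanding the Gaussian density and using $\|\bc_i\|=1$ shows that, as a distribution over $i$,
\[
\frac{p_i(\bh)f(\by\mid\bh,i)}{f_p(\by\mid\bh)}\ \propto\ w_ie^{\sqrt\beta\ip{\by}{\bc_i}}\,e^{(\tau-\beta)\ip{\bh}{\bc_i}} .
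\]
Apply Lemma~\ref{lem:static} with $\sigma=\tau-\beta$ and weights $w_ie^{\sqrt\beta\ip{\by}{\bc_i}}$. The left side is then at most $Lb^\by_i$, where the distribution $b^\by$ does not depend on $\bh$.

Draw $\by\sim f$, and set $b=b^\by$ and $\alpha(\bh)=\min\{U,f_p(\by\mid\bh)/f(\by)\}$. This feature is admissible. Let $\mathcal E$ be the set of triples $(\bh,i,\by)$ with $R\le V$ and $f_p(\by\mid\bh)\le f(\by\mid\bh,i)/\delta$. By Markov's inequality, $\Pr[\mathcal E]\ge1-9\delta$. On $\mathcal E$ we have $f_p(\by\mid\bh)/f(\by)\le V/\delta\le U$, and therefore $\min\{U,L\alpha(\bh)b_i/p_i(\bh)\}\ge R$. The average score is thus at least
\[
\sum_{\bh,i}\omega(\bh,i)\int f(\by)\,R\,\mathbf 1_{\mathcal E}\,d\by=\Pr[\mathcal E]\ge1-9\delta .
\]

\medskip
\noindent\textbf{Case 2: $\Pr[R>V]>8\delta$.} By Lemma~\ref{lem:typical}, both \eqref{eq:typical} and $R>V$ hold with probability at least $\delta$. On this event $R\le2^JV$. Hence, for some $k\in\{1,2,4,\dots,2^{J-1}\}$, the event
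\[
\mathcal E=\{\text{\eqref{eq:typical} holds and }kV<R\le2kV\}
\]
has probability at least $\delta/J$. Draw $\by_1,\dots,\by_k$ independently from $f$ and merge them into the feature
\[
\alpha(\bh)=\min\Big\{U,\frac1k\sum_{l=1}^kA_{\by_l}(\bh)\Big\},\qquad b=\frac1k\sum_{l=1}^kP_{\by_l}.
\]
It is admissible because $\int f(\by)A_\by(\bh)\,d\by\le1$.

Fix $(\bh,i)$ in the support of $\omega$. Let $E=\{\by:(\bh,i,\by)\in\mathcal E\}$ and $\varepsilon=\Pr[\mathcal E\mid\bh,i]$. Since $R\le2kV$ on $E$, we have $\int_Ef\ge\varepsilon/(2kV)$. So some $\by_l$ lies in $E$ with probability at least $1-e^{-\varepsilon/(2V)}\ge\varepsilon/(4V)$.

For such an $l$, \eqref{eq:typical} gives $A_{\by_l}(\bh)/k\le2V/\delta\le U$. Hence $\alpha(\bh)\ge A_{\by_l}(\bh)/k$, and
\[
\frac{L\alpha(\bh)b_i}{p_i(\bh)}\ge\frac{L}{k^2}\cdot\frac{A_{\by_l}(\bh)P_{\by_l}(i)}{p_i(\bh)}\ge\frac{L}{k^2}\cdot\frac{(kV)^2}{K}=U .
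\]
The score at $(\bh,i)$ is therefore at least $U\varepsilon/(4V)=J\varepsilon/\delta$. Its $\omega$-average is at least $J\Pr[\mathcal E]/\delta\ge1$.
\end{proof}

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

\begin{proof}
\textbf{Upper bound.} Let $D_0=Cd\tau^5e^{\sqrt{8\tau\log40}}$, with $C$ from Theorem~\ref{thm:features}. A sampler of smaller dimension can always be padded with zeros.

If $D\le D_0$, use the single distribution of Lemma~\ref{lem:static} with $\sigma=\tau$. Proposition~\ref{prop:onesided} gives $B_m\le2e^\tau/m\le2D_0e^\tau/(mD)$. If $D>D_0$, apply Theorem~\ref{thm:features} with $\gamma=1$ and $\beta=\log(D/D_0)\in(0,\tau/2]$. The resulting sampler has dimension at most $D$, and $B_m\le4e^{\tau-\beta}/m=4D_0e^\tau/(mD)$. It remains to note that $D_0=de^{O(\sqrt\tau)}$ and that $B_m\le2$ always holds.

\medskip
\noindent\textbf{Lower bound.} Let $N=\lceil e^\tau\rceil$, and draw $\bv_1,\dots,\bv_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, a given pair has inner product above $1/\tau$ with probability at most $e^{-d/(2\tau^2)}\le e^{-4\tau}$. So we may fix the vectors such that $\ip{\bv_j}{\bv_l}\le1/\tau$ for all $j\ne l$. Place two classes at each $\bv_j$. For the input $\bv_j$, each of its two classes has softmax probability at least
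\[
\frac{e^\tau}{2e^\tau+2e(N-1)}\ge\frac1{2+2e}\ge\frac18 .
\]

Consider any sampler of dimension $D$. Let $Q_{jl}$ be the total mass that $\hat q(\bv_j)$ puts on the two classes at $\bv_l$. The $N\times N$ matrix $Q$ is stochastic and has rank at most $D$. It has at most $D$ nonzero eigenvalues, all of modulus at most one, so $\operatorname{tr}Q\le D$. Hence $Q_{jj}\le De^{-\tau}$ for some $j$.

Take $\bh=\bv_j$, and let $t$ and $i$ be the two classes at $\bv_j$. Then $p_i/\hat q_i\ge e^\tau/(8D)$, which is the last claim of the corollary. After conditioning on $\Nt$ we still have
\[
q_i=\frac{\hat q_i}{1-\hat q_t}\le\hat q_i+\hat q_t=Q_{jj},\qquad\text{and so}\qquad x_i\ge\frac{e^\tau}{8D}.
\]
If $D\le e^{\tau/2}$ and $\tau\ge7$, then $x_i\ge4$. Markov's inequality gives $\Pr[X'\le2]\ge1/2$. In the first part of $\Psi_m$, keep only the outcomes in which one draw is class $i$ and the other has weight at most $2$. Since $a\ge1/8$, $q_ix_i=p_i\ge1/8$ and $m/(m+2)\ge1/3$,
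\[
\Psi_m\ge2\cdot q_i\cdot\frac12\cdot\frac{ma\,(x_i/2)^2}{(m+x_i)(m+2)}\ge\frac1{768}\cdot\frac{x_i}{m+x_i}.
\]
Theorem~\ref{thm:bias} now gives $B_m\ge\frac1{1536}\cdot\frac{e^\tau}{e^\tau+8mD}$.
\end{proof}

\section{Toolbox}

\begin{lemma}\label{lem:negative}
Let $S$ be a sum of $m-1$ independent copies of a random variable in $[0,1]$ with mean $\eta>0$. Then
\[
\E\frac1{(S+1)(S+2)}\le\frac1{m(m+1)\eta^2}.
\]
\end{lemma}

\begin{proof}
The function $s\mapsto1/((s+1)(s+2))$ is convex on $[0,\infty)$. Replacing the summands one at a time by Bernoulli variables of mean $\eta$ therefore cannot decrease the expectation. For Bernoulli summands it equals
\[
\sum_{j=0}^{m-1}\binom{m-1}{j}\frac{\eta^j(1-\eta)^{m-1-j}}{(j+1)(j+2)}
=\frac1{m(m+1)\eta^2}\sum_{j=0}^{m-1}\binom{m+1}{j+2}\eta^{j+2}(1-\eta)^{m-1-j},
\]
and the last sum is at most one.
\end{proof}

We also use the standard multiplicative Chernoff bounds, in the following form.

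\begin{lemma}\label{lem:chernoff}
Let $\bar Y$ be the average of $D$ independent random variables in $[0,U]$, and let $\delta\in(0,1)$ and $\eta>0$. If $\E\bar Y\le\eta$, then $\Pr[\bar Y>(1+\delta)\eta]\le e^{-\delta^2\eta D/(3U)}$. If $\E\bar Y\ge\eta$, then $\Pr[\bar Y<(1-\delta)\eta]\le e^{-\delta^2\eta D/(2U)}$.
\end{lemma}

\end{document}
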